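# Combinatorial Sleeping Bandits with Adversarial Losses: Near-Optimal Regret without Knowing the Availability Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial sleeping bandit, the player chooses at most $m$ of $N$ arms from a decision set that is drawn at random in each round. When the losses are adversarial and the distribution of the decision set is unknown, the optimal regret has been open: the best polynomial-time bound exceeds the $\Omega(\sqrt{mNT})$ lower bound by a factor of about $mN$. We close this polynomial gap by combining upper confidence bounds with virtual queues. Our first algorithm undercharges each arm, records the shortfall as a debt, and collects the debt using later decision sets. For arbitrary decision sets and semi-bandit feedback, its regret is $O(\sqrt{mNT\log(eN/m)}+N^3\log^2T)$. Our second algorithm faces an oblivious adversary and removes the additive term when any $m$ available arms may be played. It also has regret $O(\sqrt{dT\log K})$ for adversarial linear contextual bandits with $K$ random actions in $\mathbb R^d$. It needs no simulator, runs in time polynomial in $d$, $K$ and $T$, and improves the previous $\tilde O(\sqrt{d^3T\log K})$ bound by a factor of $d$.

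## I. Introduction

Combinatorial bandits model repeated decisions that consist of several parts, such as the links of a route or the ads on a page. In each of $T$ rounds, a player selects at most $m$ of $N$ arms and observes the losses of the selected arms. If the same choices are open in every round, the optimal regret against adversarial losses is $\Theta(\sqrt{mNT})$ [4].

In practice, however, links fail and ads become ineligible. Kanade, McMahan and Bryan [2] and Neu and Valko [3] therefore let the decision set be drawn afresh in each round from an unknown distribution. This breaks the usual loss estimator, which divides an observed loss by the probability of playing the arm. That probability is now an average over a distribution that the player does not know. Near-optimal regret has been obtained for $m=1$ [6]. To our knowledge, the optimal dependence on $m$ and $N$ has remained open.

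Our starting point is the work of Li, Liu and Ji [1] on sleeping bandits with stochastic rewards and fairness constraints. Their rule adds an optimistic estimate to a virtual queue that records the debt to each arm. A requirement that cannot be met round by round is then met in the long run, with no knowledge of the availability distribution. We apply this idea to a different requirement: *each arm should be charged its true loss*. Our contributions are as follows.

First, we develop *Learning with Debt Repayment (LDR)* for arbitrary decision sets. LDR divides each observed loss by an upper confidence bound (UCB) on the probability of playing the arm, and it places the resulting shortfall in a virtual queue. The player cannot compute the length of this queue, but every new decision set gives an unbiased sample of it. The leading term of the regret is within a factor $O(\sqrt{\log(eN/m)})$ of the lower bound, even against an adaptive adversary.

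Second, we develop *Learning with Frame Averages (LFA)*. As in [1], its index is a running account plus an optimistic sample mean. Sample means are normally unreliable against an adversary, but here they can be used because the random decision sets are exchangeable. When any $m$ available arms may be played, LFA has regret $O(\sqrt{mNT\log(eN/m)})$ at every horizon.

Finally, the same analysis gives regret $O(\sqrt{dT\log K})$ for adversarial linear contextual bandits. Table I compares our bounds with the best earlier polynomial-time bounds that we know of.

**Table I. Regret with an unknown availability distribution**

| Setting | Earlier bound | This paper |
|---|---|---|
| Semi-bandit, arbitrary decision sets | $\tilde O((mNT)^{2/3})$ [3]; $\tilde O(\sqrt{m^3N^3T})$ [8] | $O(\sqrt{mNT\log(eN/m)}+N^3\log^2T)$ |
| Semi-bandit, any $m$ available arms | As above; $\tilde O(\sqrt{NT})$ for $m=1$ [6] | $O(\sqrt{mNT\log(eN/m)})$ |
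| Linear bandit, $K$ actions in $\mathbb R^d$ | $\tilde O(d^2\sqrt T)$ [7]; $\tilde O(\sqrt{d^3T\log K})$ [8] | $O(\sqrt{dT\log K})$ |

Section II reviews related work, and Section III gives the model. Section IV describes the algorithms, and Section V states their guarantees. Section VI discusses applications, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

Sleeping bandits with stochastic availability and adversarial losses were introduced in [2], with regret of order $T^{4/5}$. The work of [3] extends the model to combinatorial decision sets and obtains order $T^{2/3}$. For $m=1$, the authors of [5] obtain order $\sqrt T$, with a factor that is exponential in $N$ unless the arms sleep independently. The work of [6] then obtains $\tilde O(\sqrt{NT})$. The opposite setting, with stochastic rewards and adversarial availability, is a different problem (see, e.g., [10]).

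A second line of work studies adversarial linear contextual bandits. Early algorithms need to know the distribution of the action sets or to simulate it [9]. The work of [7] removes this assumption. It obtains $\tilde O(d^2\sqrt T)$ in time polynomial in the number of actions, and $\tilde O(d\sqrt T)$ with an inefficient algorithm. The work of [8] obtains $\tilde O(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$, in time polynomial in the number of constraints that describe an action set. Dividing the losses by $m$ and taking $\log K\le m\log(eN/m)$ gives its entry in the first row of Table I.

At a technical level, we borrow several tools. Virtual queues are developed in [11], and we follow [1] in pairing them with optimism and comparing against policies that see only the available set. The entropy regularizer for semi-bandits is standard [4]. Dividing by a UCB on an unknown probability is the device of [12]. Charging an arm between its plays resembles the "counting asleep times" estimator of [3] and geometric resampling [13]. Correcting a plug-in estimate so that only a product of errors survives is in the spirit of doubly robust estimation [14].

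LFA takes from [6] the idea of collecting data from a frozen policy while playing a moving one. Its regression estimate is the Vovk–Azoury–Warmuth forecaster [15], [16]. We analyze it with the leverage argument of [17] and the variance calculation for permutation sums of [18]. The new ingredients are the sampled debt in LDR, and the use in LFA of exchangeability to estimate cumulative adversarial losses without estimating any probability.

## III. System Model and Problem Formulation

There are $N$ arms, and $1\le m\le N$. A *super arm* is a vector in $\{0,1\}^N$ with at most $m$ ones. A *decision set* is a nonempty family of super arms. Round $t=1,\dots,T$ proceeds as follows.

1. The adversary chooses a hidden loss vector $\ell_t\in[0,1]^N$.
2. A decision set $A_t$ is drawn from a fixed unknown distribution, independently of everything so far, and is shown to the player.
3. The player selects $a_t\in A_t$, loses $\langle a_t,\ell_t\rangle$, and observes $\ell_{t,i}$ for each played arm $i$.

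An *adaptive* adversary may use the history of earlier rounds. An *oblivious* adversary fixes all losses in advance. Following [1], we call a map $\pi$ with $\pi(A)\in A$ an *$A$-only policy*. The regret is
$$R(T)=\sup_\pi\ \mathbb E\sum_{t=1}^T\langle a_t-\pi(A_t),\ell_t\rangle .$$
We write $\mathbb E_A$ for the expectation over an independent copy $A$ of the decision set, with everything else held fixed. Logarithms are natural unless a base is shown.

We also consider an *item model*, in which $A_t$ is an i.i.d. nonempty set of at most $K$ vectors in $\mathbb R^d$. An oblivious adversary fixes $\theta_1,\dots,\theta_T$. Item $a$ has loss $\ell_t(a)=\langle a,\theta_t\rangle$, which lies in $[-1,1]$ for every item that can occur. The player selects $\min\{m,|A_t|\}$ distinct items and loses the sum of their losses. For each selected item $a$, she observes a value in $[-1,1]$ with mean $\ell_t(a)$. Given the past, the law of these observations depends only on $t$ and the selected items. Regret is again measured against $A$-only policies. We treat two cases.

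- **Case S (sleeping arms).** The items are standard basis vectors, $K=d=N$, and $m\le N$ is arbitrary. This is the availability model of [1], with adversarial losses and no fairness constraints.
- **Case L (linear contextual bandits).** The items are arbitrary vectors, and $m=1$. This is the model of [7], [8] with finite action sets and an oblivious adversary.

## IV. The LDR and LFA Algorithms

### A. Learning with Debt Repayment

Let $L=\log(eN/m)$, and set
$$\eta=\sqrt{\frac{mL}{NT}},\qquad \beta=16N\log T,\qquad w_t=3\sqrt{\frac\beta t},\qquad \tau=\frac m{N\beta}+4\eta .$$
LDR keeps a vector $C_t\in\mathbb R^N$ of cumulative charges, with $C_1=0$. For a decision set $A$, define
$$p(C,A)=\arg\min_{p\in\operatorname{conv}(A)}\{\eta\langle C,p\rangle+\Psi(p)\},\qquad \Psi(p)=\sum_i(p_i\log p_i-p_i), \tag{1}$$
and let $p_t(A)=p(C_t,A)$. The player draws a super arm with mean $p_t(A_t)$. Hence arm $i$ is played with probability $x_{t,i}=\mathbb E_A\,p_{t,i}(A)$, which is unknown.

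To estimate this probability, LDR applies its current policy to the past decision sets. Let $\hat x_1=0$ and $\hat x_t=\frac1{t-1}\sum_{s<t}p_t(A_s)$ for $t\ge2$. The confidence bounds are
$$\bar x_{t,i}=\min\Big\{1,\big(\sqrt{\hat x_{t,i}}+w_t\big)^2\Big\},\qquad \underline x_{t,i}=\Big(\big[\sqrt{\hat x_{t,i}}-w_t\big]^+\Big)^2. \tag{2}$$
The policy depends on those same decision sets, so the bounds must hold for all policies at once. This is why $\beta$ is of order $N\log T$. With only the charge $\ell_{t,i}/\bar x_{t,i}$, our analysis would give regret $\tilde O(N\sqrt{mT})$.

The virtual queues recover the extra factor $\sqrt N$. Let $\sigma$ be the last round before $t$ in which arm $i$ was played. If $\sigma$ exists and $\bar x_{\sigma,i}\ge\tau$, define
$$Q_{t,i}=\frac{\ell_{\sigma,i}}{\bar x_{\sigma,i}}\Big(1-\frac{x_{\sigma,i}}{\bar x_{\sigma,i}}\Big),\qquad
\hat Q_{t,i}=\frac{\ell_{\sigma,i}}{\bar x_{\sigma,i}}\Big(1-\frac{p_{\sigma,i}(A_t)}{\bar x_{\sigma,i}}\Big),\qquad
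z_{t,i}=\underline x_{t,i}\,\mathbf 1\{\bar x_{t,i}\le4\bar x_{\sigma,i}\}. \tag{3}$$
Otherwise, set all three to zero. Here $Q_{t,i}$ is the debt of arm $i$, and $z_{t,i}$ is the rate at which it is collected. The player can compute $\hat Q_{t,i}$, which has conditional mean $Q_{t,i}$ because $A_t$ is fresh. The charge in round $t$ is
$$c_{t,i}=\frac{a_{t,i}\,\ell_{t,i}}{\bar x_{t,i}}+z_{t,i}\hat Q_{t,i}. \tag{4}$$

> **Algorithm 1 (LDR).** Set $C_1=0$. In each round $t$:
> 1. Compute the confidence bounds (2).
> 2. Observe $A_t$, and play a random $a_t\in A_t$ with mean $p_t(A_t)$.
> 3. Compute $\hat Q_t$ and $z_t$ by (3), and $c_t$ by (4).
> 4. Set $C_{t+1}=C_t+c_t$.

*Remark:* A round requires $O(t+N)$ solutions of the convex program (1) and one decomposition into super arms. A linear optimization oracle for the decision sets allows both tasks to be done to any inverse-polynomial accuracy in polynomial time [22]. As is customary, we analyze exact solutions.

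### B. Learning with Frame Averages

In the item model, let $L=\log(eK/m)$, $n=\lceil\sqrt{dT/(mL)}\rceil$ and $\eta=1/(10n)$. Time is divided into frames of $n$ rounds, of which the last may be shorter.

For a set $A$ of items and scores $\xi\in\mathbb R^A$, define the selection probabilities
$$P_a(\xi)=\frac1{1+\exp(\xi_a-\lambda)},\qquad a\in A, \tag{5}$$
where $\lambda$ makes them sum to $m$. If $|A|\le m$, set $P_a\equiv1$. A function on $\mathbb R^d$ that is used as a score is understood to be restricted to $A$.

Within a frame, some rounds are *recorded*. Consider the pairs $(b,y)$ of a selected item and its observation in the recorded rounds among the first $k$ rounds of the frame. Let $V_k=\sum bb^\top$ over these pairs. With $\dagger$ denoting the pseudoinverse, define
$$h_k(a)=a^\top(V_k+aa^\top)^\dagger a,\qquad f_k(a)=a^\top(V_k+aa^\top)^\dagger\sum b\,y .$$
The optimistic estimate of the average loss of $a$ over these $k$ rounds is
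$$\bar\mu_k(a)=\operatorname{clip}_{[-2,2]}\big(f_k(a)\big)-2h_k(a). \tag{6}$$
Since $0\le h_k\le1$, it lies in $[-4,2]$. In Case S, an arm recorded $j$ times has $h_k=1/(j+1)$, and $f_k$ is the sum of its observations divided by $j+1$.

LFA keeps an account $Q(a)$ of the estimated losses in completed frames. The index of item $a$ is $Q(a)+k\bar\mu_k(a)$.

> **Algorithm 2 (LFA).** Set $Q\equiv0$. In round $k+1$ of a frame, for $k=0,1,\dots$:
> 1. Observe the available items. Let $s=P(\eta Q)$ and $q_k=P(\eta(Q+k\bar\mu_k))$.
> 2. With probability $1/2$, select items with marginals $s$ and record the round.
> 3. Otherwise, select items with marginals $2q_k-s$.
>
> At the end of a frame of length $n'$, replace $Q$ by $Q+n'\bar\mu_{n'}$ and start a new record.

Items with given marginals are drawn by a fixed rule, such as systematic sampling. Appendix F shows that $2q_k-s$ is a valid vector of marginals. Thus the player follows the moving policy $q_k$, while all recorded data come from the frozen policy $s$. The account $Q$ is stored as one matrix and one vector per frame, so the running time is polynomial in $d$, $K$ and $T$.

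## V. Main Results

### A. Arbitrary Decision Sets

**Theorem 1.** *For every distribution of decision sets, every adaptive adversary and every $T\ge2$, the regret of LDR satisfies*
$$R(T)=O\left(\sqrt{mNT\log\frac{eN}m}\;+\;\min\Big\{\frac{N^3\log^2T}{\sqrt m},\ N\sqrt{mT\log T}\Big\}\right),$$
*where the implied constant is absolute.*

The proof is given in Appendix A.

*Remark:* For $T\ge N\ge2m$, every algorithm has regret $\Omega(\sqrt{mNT})$ on some fixed, known decision set [4]. The first term in Theorem 1 dominates once $T\ge N^5m^{-2}\log^4T$. From then on, the minimax regret is $\sqrt{mNT}$ up to a factor $O(\sqrt{\log(eN/m)})$. For shorter horizons, the theorem still improves on the bound obtained from [8], but we do not claim that it is optimal.

### B. Sleeping Arms and Linear Contextual Bandits

**Theorem 2.** *In Cases S and L of the item model, for every distribution of available items and every $T\ge1$, the regret of LFA satisfies*
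$$R(T)\le64\sqrt{m\,d\,T\log(eK/m)} .$$

The proof is given in Appendix F.

*Remark:* The bound has no $\log T$ factor and no additive term. It assumes nothing about the norms of the items or the eigenvalues of their covariance. In Case S, it is within $O(\sqrt{\log(eN/m)})$ of the $\sqrt{mNT}$ rate for fixed decision sets. In Case L, it matches the $\Omega(d\sqrt T)$ lower bound for $K=2^d$ [20]. For every $K\ge d\ge2$ and $T\ge d$, it is within $O(\sqrt{\log K})$ of the $\Omega(\sqrt{dT})$ lower bound for $d$-armed bandits.

## VI. Applications

### A. Routing over Unreliable Links

Consider an acyclic network with $N$ links, whose source–destination paths have at most $m$ links. A random set of links fails in each round, leaving at least one path. The failures may be arbitrarily correlated, and the delays may react to past routing decisions. This is a motivating problem of [3]. The convex hull of the surviving paths is a flow polytope, so (1) is a convex flow problem and Theorem 1 applies.

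If only the total delay is observed and the delays are oblivious, we treat each path as an item and divide the losses by $m$. Theorem 2 then gives regret $O(m^{3/2}\sqrt{NT\log(eN/m)})$, in time polynomial in the number of paths. Up to logarithmic factors, this is the optimal rate for combinatorial bandits even with a fixed decision set [21].

### B. Ad Placement and Recommendation

Suppose that each visitor makes a random subset of $N$ ads eligible for $m$ slots, and that click rates drift arbitrarily over time. This is Case S. If instead one item is recommended, and its loss is a drifting linear function of $d$ visitor–item features, we are in Case L. In both cases, LFA competes with the best fixed rule and needs no model of the visitor population.

## VII. Conclusion

We showed that an unknown availability distribution costs at most a factor $O(\sqrt{\log(eN/m)})$ in the leading term of the minimax regret of combinatorial semi-bandits. We also obtained regret $O(\sqrt{dT\log K})$ for adversarial linear contextual bandits without a simulator.

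Several questions remain. Can the factor $\sqrt{\log(eN/m)}$ be removed? Is the additive term in Theorem 1 necessary for arbitrary decision sets? Can Theorem 2 be extended to adaptive adversaries, or be attained in polynomial time for exponentially large action sets?

## Appendix

### A. Proof of Theorem 1

If $T<N$, the trivial bound $R(T)\le mT$ suffices. Assume that $T\ge N$. Note that $mL\le N$, so $\eta\le1$.

Whenever $z_{t,i}\neq0$, we have $z_{t,i}\le\bar x_{t,i}\le4\bar x_{\sigma,i}$. Hence $|z_{t,i}\hat Q_{t,i}|\le4/\bar x_{\sigma,i}\le4/\tau$. Also, every $\bar x_{t,i}$ is at least $1/T$. Therefore, on every sample path,
$$|c_{t,i}|\le5T\qquad\text{and}\qquad\eta c_{t,i}\ge-1. \tag{7}$$

The following lemma is proved in Appendix E.

**Lemma 1.** *With probability at least $1-T^{-2}$, we have $|\sqrt{\hat x_{t,i}}-\sqrt{x_{t,i}}|\le w_t$ for all $t\le T$ and all $i$.*

Let $T'$ be the largest $t\le T$ such that these inequalities hold in all rounds up to $t$. Write $\sum'$ for a sum over $t\le T'$. For such $t$,
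$$\underline x_{t,i}\le x_{t,i}\le\bar x_{t,i},\qquad\sqrt{\bar x_{t,i}}-\sqrt{\underline x_{t,i}}\le2w_t. \tag{8}$$
Let $\mathbb E_t$ denote expectation given everything before $A_t$ is drawn, including $\ell_t$. This information determines $x_t,\bar x_t,\underline x_t,z_t,Q_t$ and the event $\{t\le T'\}$. Moreover, $\mathbb E_ta_t=x_t$ and $\mathbb E_t\hat Q_t=Q_t$.

Fix an $A$-only policy $\pi$, and let $u=\mathbb E_A\pi(A)$. The rounds after $T'$ contribute at most $mT\cdot T^{-2}\le1$ to the regret. Hence the regret against $\pi$ is at most
$$1+\underbrace{\mathbb E\sum\nolimits'\langle x_t-u,c_t\rangle}_{B_1}+\underbrace{\mathbb E\sum\nolimits'\langle u,c_t-\ell_t\rangle}_{B_2}+\underbrace{\mathbb E\sum\nolimits'\langle x_t,\ell_t-c_t\rangle}_{B_3}.$$
In Appendices B, C and D, we show that
$$B_1\le\frac{mL}\eta+130\eta NT,\qquad B_2\le0,\qquad B_3\le24\sqrt{mN\beta T}, \tag{9}$$
and also that
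$$B_3\le24N\sqrt{\tau\beta T}+N(1+\log_2T)+288N\beta(1+\log T)+\frac{864\,\eta N\sqrt{\beta T}}\tau. \tag{10}$$

By the choice of $\eta$, we have $B_1\le131\sqrt{mNTL}$. The last bound in (9) is $O(N\sqrt{mT\log T})$. For (10), the choice of $\tau$ gives
$$N\sqrt{\tau\beta T}\le\sqrt{mNT}+2N\sqrt{\eta\beta T}\le\sqrt{mNT}+\eta NT+N\beta,\qquad\frac{\eta N\sqrt{\beta T}}\tau\le(N\beta)^{3/2}\sqrt{\frac Lm}.$$
Since $L\le1+\log T$, we obtain $B_3=O(\sqrt{mNTL}+N^3\log^2T/\sqrt m)$. Taking the smaller of the two bounds on $B_3$ completes the proof. ∎

### B. Bounding $B_1$

Fix a decision set $A$, write $p_t=p_t(A)$, and ignore the arms that appear in no super arm of $A$. The remaining coordinates of $p_t$ are positive, because $\Psi$ has slope $-\infty$ at zero. Define
$$F_t(p)=\eta\langle C_t,p\rangle+\Psi(p),\qquad\mathrm{KL}(q,p)=\sum_i\Big(q_i\log\frac{q_i}{p_i}-q_i+p_i\Big).$$
First-order optimality gives $F_t(q)\ge F_t(p_t)+\mathrm{KL}(q,p_t)$ for all $q\in\operatorname{conv}(A)$. Therefore,
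$$\begin{aligned}F_{t+1}(p_{t+1})-F_t(p_t)&\ge\eta\langle c_t,p_{t+1}\rangle+\mathrm{KL}(p_{t+1},p_t)\\&\overset{(a)}\ge\sum_ip_{t,i}\big(1-e^{-\eta c_{t,i}}\big)\overset{(b)}\ge\eta\langle c_t,p_t\rangle-\eta^2\sum_ip_{t,i}c_{t,i}^2,\end{aligned} \tag{11}$$
where $(a)$ minimizes over all nonnegative vectors in place of $p_{t+1}$, and $(b)$ uses (7).

On $\operatorname{conv}(A)$ we have $-mL\le\Psi\le0$. Sum (11) over $t\le T'$, use $F_{T'+1}(p_{T'+1})\le F_{T'+1}(\pi(A))$, and apply $\mathbb E_A$. This gives
$$\sum\nolimits'\langle x_t-u,c_t\rangle\le\frac{mL}\eta+\eta\sum\nolimits'\sum_ix_{t,i}c_{t,i}^2. \tag{12}$$

Next, fix $t\le T'$ and an arm, and drop the arm's index. Suppose that $z_t\ne0$. Then $z_t\le x_t\le4\bar x_\sigma$. With $\rho=x_\sigma/\bar x_\sigma\in[0,1]$, we also have
$$\mathbb E_t\Big(1-\frac{p_\sigma(A_t)}{\bar x_\sigma}\Big)^2\le1-2\rho+\frac\rho{\bar x_\sigma}\le\frac1{\bar x_\sigma}.$$
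Hence $x_tz_t^2\,\mathbb E_t\hat Q_t^2\le64$, which is also true if $z_t=0$. It follows that
$$x_t\,\mathbb E_tc_t^2\le\frac{2x_t^2}{\bar x_t^2}+128\le130. \tag{13}$$
Substituting (13) into (12) proves the bound on $B_1$.

We also need a bound on how fast $x_t$ moves. The optimality of $p_{t+1}$ gives
$$F_{t+1}(p_{t+1})\le F_t(p_t)+\eta\langle c_t,p_t\rangle-\mathrm{KL}(p_t,p_{t+1}).$$
Together with (11), this yields $\mathrm{KL}(p_t,p_{t+1})\le\eta^2\sum_ip_{t,i}c_{t,i}^2$. Each summand of $\mathrm{KL}(q,p)$ is at least $(\sqrt{q_i}-\sqrt{p_i})^2$. Let $\Delta_{t,i}=|\sqrt{x_{t+1,i}}-\sqrt{x_{t,i}}|$. By the Cauchy–Schwarz inequality,
$$\sum_i\Delta_{t,i}^2\le\mathbb E_A\sum_i\Big(\sqrt{p_{t+1,i}(A)}-\sqrt{p_{t,i}(A)}\Big)^2\le\eta^2\sum_ix_{t,i}c_{t,i}^2 .$$
Applying Cauchy–Schwarz again, together with (13), gives
$$\mathbb E\Big[\mathbf 1\{t\le T'\}\sum_i\Delta_{t,i}\Big]\le\sqrt{130}\,\eta N\le12\eta N. \tag{14}$$

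### C. Bounding $B_2$

Fix an arm and drop its index. For $t\le T'$, let $\rho_t=x_t/\bar x_t\le1$ and $D_t=\ell_t(1-\rho_t)/\bar x_t\ge0$. By (3), the virtual queue starts at $Q_1=0$ and evolves as
$$Q_{t+1}=Q_t-a_tQ_t+a_tD_t\mathbf 1\{\bar x_t\ge\tau\}.$$
It is nonnegative up to round $T'+1$. Telescoping gives $\sum'a_tQ_t\le\sum'a_tD_t$. Since $z_t\le x_t=\mathbb E_ta_t$,
$$\mathbb E\sum\nolimits'z_tQ_t\le\mathbb E\sum\nolimits'a_tQ_t\le\mathbb E\sum\nolimits'a_tD_t=\mathbb E\sum\nolimits'\rho_t(1-\rho_t)\ell_t .$$
Now $\mathbb E_tc_t=\rho_t\ell_t+z_tQ_t$, and so
$$\mathbb E\sum\nolimits'c_t\le\mathbb E\sum\nolimits'\rho_t(2-\rho_t)\ell_t\le\mathbb E\sum\nolimits'\ell_t .$$
Thus no arm is overcharged in expectation. The vector $u$ is deterministic and nonnegative, so $B_2\le0$.

### D. Bounding $B_3$

Keep the notation of Appendix C. For $t\le T'$,
$$\mathbb E_t[x_t(\ell_t-c_t)]=x_t(1-\rho_t)\ell_t-x_tz_tQ_t=\mathbb E_t\big[a_t(D_t\bar x_t-z_tQ_t)\big].$$
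For each round $\sigma\le T'$ in which the arm is played, let $\nu$ be the next round in which it is played, with $\nu=\infty$ if there is none. Define $r_\sigma=D_\sigma\bar x_\sigma-z_\nu Q_\nu$ if $\nu\le T'$, and $r_\sigma=D_\sigma\bar x_\sigma$ otherwise. The queue is empty at the first play, so the arm contributes $\mathbb E\sum_\sigma r_\sigma$ to $B_3$. By (8),
$$r_\sigma\le D_\sigma\bar x_\sigma\le1-\rho_\sigma\le\min\Big\{1,\frac{4w_\sigma}{\sqrt{\bar x_\sigma}}\Big\}. \tag{15}$$
We will use $\sum_{t\le T}w_t\le6\sqrt{\beta T}$ and $\sum_{t\le T}w_t^2\le9\beta(1+\log T)$.

By (15), the arm contributes at most $\mathbb E\sum'4w_t\sqrt{x_t}$. Since $\sum_i\sqrt{x_{t,i}}\le\sqrt{mN}$, the last bound in (9) follows. To prove (10), we divide the plays into three cases.

*Case i): $\bar x_\sigma<\tau$.* By the same calculation, these plays contribute at most $4\sqrt\tau\sum_tw_t\le24\sqrt{\tau\beta T}$.

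*Case ii): $\bar x_\sigma\ge\tau$ and $\nu>\min\{2\sigma,T'\}$.* Any later play up to round $T'$ occurs after round $2\sigma$. Hence there are at most $1+\log_2T$ plays of this kind, and each has $r_\sigma\le1$.

*Case iii): $\bar x_\sigma\ge\tau$ and $\nu\le\min\{2\sigma,T'\}$.* Here $Q_\nu=D_\sigma$, so $r_\sigma=D_\sigma(\bar x_\sigma-z_\nu)$. Let $\delta=|\sqrt{x_\nu}-\sqrt{x_\sigma}|$. We claim that
$$\bar x_\sigma-z_\nu\le2\sqrt{\bar x_\sigma}\,(\delta+4w_\sigma). \tag{16}$$
If $\bar x_\nu\le4\bar x_\sigma$, then $z_\nu=\underline x_\nu$. By (8), $\sqrt{\bar x_\sigma}-\sqrt{\underline x_\nu}\le\delta+4w_\sigma$, which implies (16). Otherwise $z_\nu=0$ and
$$2\sqrt{\bar x_\sigma}<\sqrt{\bar x_\nu}\le\sqrt{\bar x_\sigma}+\delta+2w_\sigma .$$
Then $\sqrt{\bar x_\sigma}\le\delta+2w_\sigma$, which again implies (16).

By (15), $D_\sigma\le4w_\sigma\bar x_\sigma^{-3/2}$. Combining this with (16) gives
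$$r_\sigma\le\frac{8w_\sigma\delta}\tau+\frac{32w_\sigma^2}{\bar x_\sigma}\le\frac{12}\tau\sum_{t=\sigma}^{\nu-1}w_t\Delta_t+\frac{32w_\sigma^2}{\bar x_\sigma},$$
where the last step uses $w_\sigma\le\sqrt2\,w_t$ for $t\le2\sigma$. The intervals $[\sigma,\nu)$ are disjoint, and $\mathbb E_t[a_t/\bar x_t]\le1$. Hence the plays in this case contribute at most
$$\frac{12}\tau\,\mathbb E\sum\nolimits'w_t\Delta_t+288\beta(1+\log T).$$

Adding the three cases over all arms and applying (14) gives (10).

### E. Proof of Lemma 1

The claim is trivial for $t=1$, since $w_1\ge1$.

Let $\hat x$ be the mean of $k$ i.i.d. variables in $[0,1]$ with expectation $x$. The Chernoff–Hoeffding bound [19] gives $\Pr(\hat x\ge y)\le e^{-k\,\mathrm{kl}(y,x)}$ for $y\ge x$, and the same bound on $\Pr(\hat x\le y)$ for $y\le x$. Here $\mathrm{kl}$ is the Bernoulli relative entropy, and $\mathrm{kl}(y,x)\ge(\sqrt y-\sqrt x)^2$. Therefore,
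$$\Pr\Big(|\sqrt{\hat x}-\sqrt x|>\sqrt{\beta/k}\Big)\le2e^{-\beta}. \tag{17}$$

By (7), every $C_t$ lies in $[-5T^2,5T^2]^N$. The grid of spacing $T^{-2}$ in this cube has at most $T^{8N}$ points. Apply (17) to the variables $p_i(C,A_s)$, $s<t$, for every grid point $C$, every arm $i$ and every $2\le t\le T$. The total failure probability is at most $2NT\cdot T^{8N}\cdot T^{-16N}\le T^{-2}$.

The function $\Psi$ is 1-strongly convex on $[0,1]^N$, and $\eta\le1$. Hence $C\mapsto p(C,A)$ is 1-Lipschitz in the Euclidean norm. Replacing $C_t$ by its nearest grid point thus changes each of $\hat x_{t,i}$ and $x_{t,i}$ by at most $\sqrt N/T^2\le1/T$. Outside the failure event,
$$|\sqrt{\hat x_{t,i}}-\sqrt{x_{t,i}}|\le\sqrt{\beta/(t-1)}+2/\sqrt T\le w_t .$$
This completes the proof. ∎

### F. Proof of Theorem 2

For a set $A$ of items, consider the Lyapunov function
$$\Phi_A(\xi)=\max\Big\{\sum_{a\in A}\big(H(p_a)-\xi_ap_a\big):\ p\in[0,1]^A,\ \sum_ap_a=\min\{m,|A|\}\Big\},$$
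where $H$ is the binary entropy. The maximizer is $P(\xi)$ from (5), so $\nabla\Phi_A=-P$. For every $A$-only policy $\pi$,
$$\Phi_A(0)\le mL,\qquad\Phi_A(\xi)\ge-\sum_{a\in\pi(A)}\xi_a. \tag{18}$$

We use two lemmas, proved in Appendices G and H.

**Lemma 2.** *Let $\xi,\zeta\in\mathbb R^A$ and $p=P(\xi)$.*

*(i) Replacing $\xi$ by $\xi+\zeta$ changes each $P_a$ and each $1-P_a$ by a factor of at most $\exp(\max\zeta-\min\zeta)$.*

*(ii) If $\|\zeta\|_\infty\le1/2$, then $\Phi_A(\xi+\zeta)\le\Phi_A(\xi)-\langle p,\zeta\rangle+2\sum_ap_a\zeta_a^2$.*

*(iii) For each $\ell\in[-1,1]^A$, there is a vector $\gamma$, depending only on $\xi$ and $\ell$, with $|\gamma_a|\le2p_a$ and*
$$\langle P(\xi+\zeta)-p,\ell\rangle\le\langle\gamma,\zeta\rangle+3\sum_ap_a\zeta_a^2\qquad\text{whenever }\|\zeta\|_\infty\le1/2 .$$

The values of $\eta k\bar\mu_k$ lie in an interval of length $0.6<\log2$. By Lemma 2(i), $q_k\ge s/2$ and $1-q_k\ge(1-s)/2$. Hence $2q_k-s$ lies in $[0,1]^A$ and has the correct sum, so LFA is well defined.

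Fix a frame of length $n'$, number its rounds $1,\dots,n'$, and condition on all earlier frames. Then $Q$ and the policy $s$ are fixed. Let $\mu_k(a)=\frac1k\sum_{j\le k}\ell_j(a)$, with $\mu_0=0$.

**Lemma 3.** *For $1\le k\le n'$ and every item $a$ that can occur,*
$$-4\,\mathbb Eh_k(a)\le\mathbb E[\bar\mu_k(a)-\mu_k(a)]\le0,\qquad\mathbb E(\bar\mu_k(a)-\mu_k(a))^2\le12\,\mathbb Eh_k(a).$$
*Moreover, $\mathbb E_A\sum_{a\in A}s_a\,\mathbb Eh_k(a)\le2d/(k+1)$.*

We compare $q_k$ with the policy that knows the true losses of the first $k$ rounds. Define
$$\xi_k=\eta(Q+k\mu_k),\qquad q_k^\circ=P(\xi_k),\qquad\zeta_k=\eta k(\bar\mu_k-\mu_k),\qquad\varepsilon_k(a)=\eta k\,\mathbb Eh_k(a).$$
Then $q_k=P(\xi_k+\zeta_k)$ and $\|\zeta_k\|_\infty\le5\eta n=1/2$. Since the adversary is oblivious, $\xi_k$, $q_k^\circ$ and $\ell_{k+1}$ do not depend on the randomness of the frame. Lemma 2(i) gives $q_k^\circ\le e^{0.2}s\le1.25\,s$. By Lemma 3 and $\eta k\le1/10$,
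$$|\mathbb E\zeta_k(a)|\le4\varepsilon_k(a),\qquad\mathbb E\zeta_k(a)^2\le2\varepsilon_k(a),\qquad\mathbb E_A\sum_{a\in A}q^\circ_{k,a}\,\varepsilon_k(a)\le2.5\,\eta d. \tag{19}$$

The available set in round $k+1$ is independent of the first $k$ rounds. Hence the expected loss in that round is $\mathbb E\,\mathbb E_A\langle q_k,\ell_{k+1}\rangle$. By Lemma 2(iii) and (19),
$$\mathbb E\,\mathbb E_A\langle q_k-q_k^\circ,\ell_{k+1}\rangle\le(2\cdot4+3\cdot2)\cdot2.5\,\eta d=35\eta d. \tag{20}$$

Next, we bound the drift. Let $Q^+$ be the account after the frame, so that $\eta Q=\xi_0$ and $\eta Q^+=\xi_{n'}+\zeta_{n'}$. Since $\xi_{k+1}=\xi_k+\eta\ell_{k+1}$, Lemma 2(ii) gives
$$\Phi_A(\xi_{k+1})-\Phi_A(\xi_k)\le-\eta\langle q_k^\circ,\ell_{k+1}\rangle+2\eta^2m .$$
Lemma 2(ii) and (19) also give
$$\mathbb E\,\mathbb E_A\big[\Phi_A(\xi_{n'}+\zeta_{n'})-\Phi_A(\xi_{n'})\big]\le(4+2\cdot2)\cdot2.5\,\eta d=20\eta d .$$
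Adding these bounds, and using (20) and $m\le d$, we obtain the drift-plus-loss inequality
$$\mathbb E\,\mathbb E_A\big[\Phi_A(\eta Q^+)-\Phi_A(\eta Q)\big]+\eta\,\mathbb E[\text{loss in the frame}]\le37\eta^2dn'+20\eta d. \tag{21}$$

Take total expectations in (21) and sum over the frames. By Lemma 3, the final account satisfies $\mathbb EQ(a)\le\sum_{t=1}^T\ell_t(a)$ for every item $a$. Together with (18), this yields
$$R(T)\le\frac{mL}\eta+37\eta dT+20d\Big(\frac Tn+1\Big)\le34\sqrt{mdTL}+10mL+20d .$$
If $mT\ge dL$, then $10mL+20d\le30dL\le30\sqrt{mdTL}$. Otherwise, $R(T)\le2mT\le2\sqrt{mdTL}$. This completes the proof. ∎

### G. Proof of Lemma 2

If $|A|\le m$, then $P\equiv1$ and $\Phi_A$ is linear, so all claims are trivial. Otherwise, let $p(r)=P(\xi+r\zeta)$ for $r\in[0,1]$, and let $v_a=p_a(1-p_a)$. Write $\bar\zeta$ and $\bar\ell$ for the averages of $\zeta$ and $\ell$ with weights proportional to $v$. Differentiating (5) and using $\sum_ap_a'=0$ gives
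$$p_a'=v_a(\bar\zeta-\zeta_a).$$
The derivatives of $\log p_a$ and $\log(1-p_a)$ are therefore at most $\max\zeta-\min\zeta$ in absolute value. This proves (i). In particular, $p(r)\le3p(0)$ when $\|\zeta\|_\infty\le1/2$. In that case,
$$S(r):=\sum_av_a(\zeta_a-\bar\zeta)^2\le\sum_av_a\zeta_a^2\le3\sum_ap_a(0)\zeta_a^2 .$$
The second derivative of $\Phi_A(\xi+r\zeta)$ is $-\langle p',\zeta\rangle=S(r)$, so Taylor's theorem gives (ii).

For (iii), we have $\langle p'(0),\ell\rangle=\langle\gamma,\zeta\rangle$, where $\gamma_a=-v_a(\ell_a-\bar\ell)$ is evaluated at $r=0$. Clearly $|\gamma_a|\le2p_a(0)$. Further,
$$p_a''=v_a(1-2p_a)(\bar\zeta-\zeta_a)^2+v_a\bar\zeta' .$$
Since $\sum_ap_a''=0$, we have $|\bar\zeta'|\sum_av_a\le S(r)$, and hence $\|p''\|_1\le2S(r)$. Taylor's theorem now gives (iii). ∎

### H. Proof of Lemma 3

Consider Case L first. Let $b_j$ be the item selected in round $j$ if that round is recorded, and let $b_j=0$ otherwise. Recorded items come from the frozen policy $s$, so $b_1,\dots,b_k$ are i.i.d.

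We may therefore generate them by drawing an i.i.d. list $\tilde b_1,\dots,\tilde b_k$ and an independent uniform permutation $\omega$, and placing $\tilde b_j$ in round $\omega(j)$. Let $Y_j$ be the observation attached to $\tilde b_j$, with $Y_j=0$ if $\tilde b_j=0$. Given the list and $\omega$, the $Y_j$ are independent, lie in $[-1,1]$, and have means $\langle\tilde b_j,\theta_{\omega(j)}\rangle$.

Condition on the list. This fixes $W=V_k+aa^\top$, $h=h_k(a)$, and the weights $g_j=a^\top W^\dagger\tilde b_j$. Write $f=f_k(a)=\sum_jg_jY_j$ and $\mu=\mu_k(a)$. Since $a$ is in the range of $W$,
$$\sum_jg_j\tilde b_j=(W-aa^\top)W^\dagger a=(1-h)a,\qquad\sum_jg_j^2=h-h^2 .$$
Let $\bar\theta=\frac1k\sum_{t\le k}\theta_t$. Each $\omega(j)$ is uniform, so
$$\mathbb Ef=\sum_jg_j\langle\tilde b_j,\bar\theta\rangle=(1-h)\mu .$$

To bound the variance, let $\phi_j(t)=g_j\langle\tilde b_j,\theta_t-\bar\theta\rangle$. Then $\sum_t\phi_j(t)=0$ and $\frac1k\sum_t\phi_j(t)^2\le g_j^2$. For $k\ge2$ and $j\ne j'$,
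$$\operatorname{Cov}(g_jY_j,g_{j'}Y_{j'})=\frac1{k(k-1)}\sum_{t\ne t'}\phi_j(t)\phi_{j'}(t')=-\frac1{k(k-1)}\sum_t\phi_j(t)\phi_{j'}(t).$$
The sum of these covariances over all ordered pairs is
$$\frac1{k(k-1)}\sum_t\Big[\sum_j\phi_j(t)^2-\Big(\sum_j\phi_j(t)\Big)^2\Big]\le\sum_jg_j^2 .$$
Also, $\operatorname{Var}(g_jY_j)\le g_j^2$. Hence $\operatorname{Var}f\le2(h-h^2)$ for every $k\ge1$, and so $\mathbb E(f-\mu)^2\le2h$.

Since $|\mu|\le1$, clipping changes $f$ by at most $(|f-\mu|-1)^+\le(f-\mu)^2/4$, whose mean is at most $h/2$. Clipping does not increase $|f-\mu|$. By (6),
$$-\tfrac72h\le\mathbb E[\bar\mu_k(a)-\mu]\le-\tfrac12h,\qquad\mathbb E(\bar\mu_k(a)-\mu)^2\le4h+8h^2\le12h .$$
Averaging over the list proves the first two claims.

For the last claim, let $b_0$ be an independent copy of $b_1$, and let $M=\sum_{j=0}^kb_jb_j^\top$. The $k+1$ numbers $b_j^\top M^\dagger b_j$ are identically distributed, and their sum is $\operatorname{rank}M\le d$. Therefore,
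$$\frac12\,\mathbb E_A\sum_{a\in A}s_a\,\mathbb Eh_k(a)=\mathbb E\big[b_0^\top M^\dagger b_0\big]\le\frac d{k+1}.$$

In Case S, the matrix $V_k$ is diagonal. For a basis vector $a$, the values $f_k(a)$ and $h_k(a)$ thus depend only on the recorded copies of $a$, of which there is at most one per round. Apply the argument above with $b_j=a$ if $a$ is recorded in round $j$, and $b_j=0$ otherwise. The first two claims follow as before. The matrix $M$ now has rank at most one, so each basis vector contributes at most $2/(k+1)$ to the sum in the last claim. Adding over the $d$ basis vectors completes the proof. ∎
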